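# Bounded expansion gives a complete bi-Lipschitz invariant of finite metric spaces in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast neighbor search under a bounded expansion constant is used to compute isometry invariants of point sets, but distances to neighbors do not determine a metric space. This paper shows that the same hypothesis suffices for a classification that is both complete and stable under noise.

For every $n$, we map all metric spaces of at most $n$ points to vectors of length polynomial in $n$. The $L_\infty$ distance between two vectors approximates the Gromov–Hausdorff distance within a factor $O(n^2\log n)$. If the expansion constant, or only the doubling constant, is bounded, the vector is computed from the distance matrix in deterministic polynomial time. The degree of the polynomial depends on the bound.

The exponent 2 is optimal for polynomial-time invariants, even when the expansion constant is at most $3^9$, unless the closest vector problem has a polynomial-time approximation within a factor polynomial in its input length.

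## 1 Introduction: invariant problem and past work

Elkin and Kurlin [10] examined the time complexity of cover trees [7] in terms of the expansion constant. They ended with an application: neighbor search computes isometry invariants of point sets. This paper asks whether the expansion constant also controls the final task, which is to recognize that two sets are the same or almost the same.

Neither cover trees nor neighbor distances do this job. A cover tree depends on arbitrary choices [10, Fig. 2]. Neighbor distances are invariant but incomplete. For example, take a hexagon and a pair of triangles, with distance 1 between adjacent vertices and 2 otherwise. Every point of both spaces has the list $1,1,2,2,2$.

**Definition 1.1** (Gromov–Hausdorff distance). A *correspondence* between finite metric spaces $X,Y$ is a subset of $X\times Y$ that projects onto both factors. Its *distortion* is the maximum of $|d(x,x')-d(y,y')|$ over its elements $(x,y),(x',y')$. Let $\delta(X,Y)$ be the least distortion of a correspondence. The *Gromov–Hausdorff distance* is $\delta(X,Y)/2$. It vanishes exactly for isometric spaces. ■

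**Problem 1.2** (complete bi-Lipschitz invariant). Assign to every metric space $X$ of at most $n$ points a vector $I(X)$ such that $\|I(X)-I(Y)\|$ is within a factor polynomial in $n$ of $\delta(X,Y)$. The vector should be computable in polynomial time when a structural parameter of $X$ is bounded. ■

Without the last restriction, a solution would put graph isomorphism in P, by using distances 1 and 2 as above.

**Expansion and doubling constants.** Let $\bar B(p,t)$ be the closed ball with center $p$ and radius $t$.

**Definition 1.3** ([16], [15]). The *expansion constant* $c(X)$ is the least $c\ge2$ with $|\bar B(p,2t)|\le c\,|\bar B(p,t)|$ for all $p\in X$ and $t\geq0$. The *doubling constant* $\lambda(X)$ is the least integer $\lambda\ge2$ such that every $S\subseteq X$ is a union of at most $\lambda$ sets of diameter at most $\frac12\operatorname{diam}S$. ■

Bounded doubling is the weaker hypothesis, since $\lambda\le c^4$ by Lemma 2.1. It passes to subsets and tolerates the outliers discussed in [10].

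**Neighbor-based invariants.** Compressed cover trees [11] find neighbors in near-linear time under bounded expansion. The resulting Pointwise Distance Distribution [25] is continuous and generically complete. For Euclidean clouds of a fixed dimension, isometry is decidable in polynomial time [3], and complete continuous invariants are known [26]. Both results use the ambient Euclidean space.

**Canonical forms and embeddings.** Babai's canonical form [5] applies to any distance matrix, but takes quasi-polynomial time and gives no continuity. Quotients of a Euclidean space by a finite group have bi-Lipschitz embeddings [12, 8]. Those results do not give polynomial time for distance matrices modulo relabeling. Zava [27] embedded the spaces of at most $n$ points coarsely into a Hilbert space, which controls only large distances.

**Approximation algorithms.** Approximating the Gromov–Hausdorff distance within a factor below 3 is NP-hard [1, 22]. Polynomial-time algorithms achieve a factor $O(n)$ for metric trees [1] and a constant factor for planar sets [18]. Pattern matching in doubling spaces was studied in [2] for small patterns and multiplicative distortion. We know of no published polynomial-time approximation for general doubling spaces.

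**New results.** Theorem 1.4 solves Problem 1.2.

**Theorem 1.4** (main theorem). For every $n\ge2$, there is a map $I$ from metric spaces of at most $n$ points to $\mathbb R^N$, where $N=O(n^{14}\log^2n)$, with the following properties.

(a) Any spaces $X,Y$ of at most $n$ points satisfy
$$\frac{\delta(X,Y)}{1200\,n^2\log_2n}\ \le\ \|I(X)-I(Y)\|_\infty\ \le\ \delta(X,Y).$$

(b) If $X$ has doubling constant $\lambda$ and rational distances of total bit length $L$, then $I(X)$ is computed deterministically in time $n^{\lambda^{O(1)}}L^{O(1)}$. In particular, the time is polynomial when $c(X)$ is bounded. ■

Three further results accompany the theorem.

- Corollary 5.2 embeds all spaces of at most $n$ points into a Euclidean space, with polynomial dimension and distortion.
- Corollary 5.3 finds $O(n^2\log n)$-approximate nearest neighbors among many spaces with bounded doubling constants and integer distances, in time near-linear in their number.
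- Corollary 6.2 shows that the exponent 2 is optimal under a lattice conjecture.

| Invariant | Spaces | Guarantee | Time |
|---|---|---|---|
| Neighbor distances [25] | arbitrary | continuous, incomplete | polynomial |
| Simplexwise distribution [26] | subsets of $\mathbb R^m$ | continuous, complete | polynomial for fixed $m$ |
| Canonical form [5] | arbitrary | complete | quasi-polynomial |
| Theorem 1.4 | arbitrary | complete, bi-Lipschitz | polynomial for bounded $c$ or $\lambda$ |

*Table 1. Isometry invariants of finite metric spaces.*

**Methods.** The key step is in Section 3. It coarsens a space into a discrete *sketch* that is stable under noise and still has a bounded doubling constant. The merging rule is a metric variant of Cartan's covering lemma.

Section 4 orders a sketch canonically by the group method of Babai and Luks [17, 6]. The method is applied along a hierarchy of clusters, as Grohe and Neuen did for tournaments [14]. The groups are controlled by Gowers' quasirandomness argument [13, 20].

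Section 5 weights each sketch by its margin of stability, following the embeddings of Assouad [4] and Rao [21].

## 2 Clusters and gaps between distances

This section collects the elementary facts used later. Throughout, $n\geq2$ is fixed and $X,Y$ have at most $n$ points.

**Lemma 2.1** ([15]). $\lambda(X)\le c(X)^4$. ■

*Proof.* Let $S\subseteq X$ have diameter $D>0$. Take a maximal $P\subseteq S$ with pairwise distances above $D/4$. The balls $\bar B(p,D/8)$ for $p\in P$ are disjoint. They lie in $\bar B(p_0,2D)$, where $p_0$ is the center of the smallest one. Hence $|P|\le c^4$. The balls $\bar B(p,D/4)$ cover $S$. □

**Definition 2.2** (clusters). Let $\kappa\ge0$ be a symmetric function on pairs from a finite set $Z$, with $\kappa(z,z)=0$. Let $\kappa^*(z,z')$ be the least $t$ such that $z,z'$ are joined by a chain whose steps have $\kappa\le t$. The *$t$-clusters* of $\kappa$ are the classes of the equivalence relation $\kappa^*\le t$. ■

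**Lemma 2.3.** The function $\kappa^*$ takes at most $|Z|$ values. If a correspondence changes $\kappa$ by at most $\delta$, then it changes $\kappa^*$ by at most $\delta$. ■

*Proof.* As $t$ grows, the number of clusters drops at every positive value of $\kappa^*$. For the second claim, replace each element of a chain by a corresponding element. □

**Definition 2.4** (gaps). Let $V(X)$ be the set of all distances in $X$, including 0. A *gap* is an open interval between consecutive elements of $V(X)$. There are at most $K=n(n-1)/2$ gaps. Let $g_1(X)\ge\dots\ge g_{K+1}(X)=0$ be their lengths, padded with zeros. ■

Lemma 2.5(b) will let us use only polynomially many scales, however widely the distances are spread.

**Lemma 2.5.** Let $\delta=\delta(X,Y)$ and $h=\delta/n^2$.

(a) We have $|g_i(X)-g_i(Y)|\le2\delta$ for all $i$.

(b) If $\delta>0$ and $|g_i(X)-g_i(Y)|\le h$ for all $i$, then $h<g_i(X)-g_j(X)\le10\delta$ for some $i<j$. ■

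*Proof.* (a) Every element of $V(X)$ is within $\delta$ of $V(Y)$, and conversely. Let $(a,b)$ be a gap of $X$ longer than $2\delta$. Then $V(Y)$ misses $(a+\delta,b-\delta)$ and has elements within $\delta$ of $a$ and of $b$. So $Y$ has a *matching* gap whose ends are within $\delta$ of $a,b$. Different gaps longer than $2\delta$ have different matches, because their left ends are more than $2\delta$ apart. Hence $g_i(Y)\ge g_i(X)-2\delta$, and the claim follows by symmetry.

(b) Suppose that no difference lies in $(h,10\delta]$. Since $g_{K+1}=0$, each gap of $X$ is *short* (at most $h$) or *long* (above $10\delta$). Each gap of $Y$ is then short (at most $2h$) or long (above $9\delta$), and both spaces have equally many long gaps. Matching is therefore a bijection between the long gaps.

Let matching long gaps have lengths $g_i(X)$ and $g_j(Y)$. Then $|g_i(X)-g_j(X)|\le2\delta+h$, so this difference is at most $h$ by assumption. Thus matching lengths differ by at most $2h$.

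An optimal correspondence provides $u\in V(X)$ and $v\in V(Y)$ with $|u-v|=\delta$. A long gap lies to the left of $u$ exactly when its match lies to the left of $v$. Let there be $p$ such gaps. Each of $u,v$ is the total length of the gaps on its left. Hence $|u-v|\le2hp+2h(K-p)<\delta$, a contradiction. □

## 3 Stable sketches of a metric space

A natural way to remove noise is to round all distances. Example 3.1 shows that rounding can destroy the geometry needed for a fast algorithm.

**Example 3.1** (rounding hides the geometry). Take any bipartite graph on $u_1,\dots,u_k,v_1,\dots,v_k$. Set $d(u_i,u_j)=d(v_i,v_j)=|i-j|$. Set $d(u_i,v_j)=k+1$ for edges and $d(u_i,v_j)=k$ otherwise. This metric has $\lambda\le4$. Rounding down to multiples of $k+1$ leaves only the arbitrary graph. ■

Algorithm 3.2 first merges the crowded parts of a space. For nonempty $A,B\subseteq X$, put
$$e(A,B)=\operatorname{diam}(A\cup B).$$
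This function satisfies the triangle inequality and takes values in $V(X)$.

**Algorithm 3.2** (sketch of $X$ with parameters $\tau=(\tau_1,\dots,\tau_4)\in(1,2)^4$).

1. **Atoms.** The *atoms* are the $\tau_1$-clusters of $d$.

2. **Weights.** Give an atom $A$ the weight $\mu(A)=\lfloor\operatorname{diam}A+\tau_2\rfloor$. Extend $\mu$ additively to unions of atoms.

3. **Cells.** For an atom $A$, let $N(A,b)$ be the union of the atoms $B$ with $e(A,B)\le b$. For an integer $1\le k\le\mu(X)$, let $r_k(A)$ be the least $b$ with $\mu(N(A,b))\ge k$. This is a weighted distance to the $k$-th neighbor. For distinct atoms, put
$$\kappa(A,B)=\min_k\frac1k\max\big\{e(A,B),\ \min\{r_k(A),r_k(B)\}\big\}.$$
Let $\theta=\tau_3/8$. A *cell* is the union of the atoms in a $\theta$-cluster of $\kappa$.

4. **Rounding.** Join distinct cells $A,B$ by an edge of length $2^i$, where $i\ge0$ is the least integer with $e(A,B)\le\tau_42^i$. Let $\rho$ be the resulting shortest path metric. For all cells $A,B$, put
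$$\chi(A,B)=\lfloor e(A,B)/n+\tau_4\rfloor.$$
These *colors* lie in the set $W=\{\lfloor v/n+\tau_4\rfloor: v\in V(X)\}$.

The *sketch* is the set of cells with the metric $\rho$ and the coloring $\chi$. ■

**Definition 3.3** (margin). The *margin* $m(X,\tau)$ is the least of the following numbers:

- (M1) $|d^*(x,x')-\tau_1|$ for all $x,x'\in X$;
- (M2) $\operatorname{dist}(\operatorname{diam}A+\tau_2,\mathbb Z)$ for all atoms $A$;
- (M3) $|\kappa^*(A,B)-\theta|$ for all atoms $A,B$;
- (M4) $|e(A,B)-\tau_42^i|$ for all distinct cells $A,B$ and integers $i\ge0$;
- (M5) $\operatorname{dist}(v+n\tau_4,n\mathbb Z)$ for all $v\in V(X)$. ■

**Lemma 3.4** (stability). If $\delta=\delta(X,Y)<m(X,\tau)$, then $X,Y$ have isomorphic sketches and equal sets $W$. Moreover, $|m(X,\tau)-m(Y,\tau)|\le\delta$. ■

*Proof.* Fix an optimal correspondence. By Lemma 2.3 and (M1), two points lie in one atom exactly when their corresponding points do. So the correspondence induces a bijection of atoms. It changes the diameter of any union of atoms by at most $\delta$.

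By (M2), the bijection preserves weights. It therefore changes $r_k$, $\kappa$ and $\kappa^*$ by at most $\delta$. By (M3), it induces a bijection of cells. This bijection preserves $\rho$ by (M4). By (M5), it preserves $\chi$, and the sets $W$ agree.

Each number in Definition 3.3 for one space is now within $\delta$ of a corresponding number for the other. This proves the last claim. □

Lemma 3.5 says that single cells are small for their weight, while different cells are spread apart.

**Lemma 3.5** (cells). We have $\mu(X)\le2n$, and the following hold.

(a) Every cell $C$ has $\mu(C)\ge\max\{1,\operatorname{diam}C\}$.

(b) Every union $U$ of at least two cells has $\mu(U)<8\operatorname{diam}U$. ■

*Proof.* An atom has $\operatorname{diam}A\le2(|A|-1)$, so $\max\{1,\operatorname{diam}A\}\le\mu(A)\le2|A|$. This gives $\mu(X)\le2n$, and also (a) for cells with one atom.

Call $N(A,k\theta)$ *crowded* if its weight is at least $k$. A crowded set contains $A$ and lies in one cell. Its diameter is at most $2k\theta<k/2$, hence at most half of its weight. Conversely, any distinct atoms with $\kappa\le\theta$ lie in a common crowded set.

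Let $x,y$ lie in a cell $C$ with several atoms. Take a shortest chain of crowded sets from $x$ to $y$ in which consecutive sets meet. Non-consecutive sets are disjoint, so the total weight of the chain is at most $2\mu(C)$. Its diameters then add up to at most $\mu(C)$, which proves (a).

For (b), put $k=\mu(U)$ and take an atom $A\subseteq U$. If $\operatorname{diam}U\le k/8$, then $U\subseteq N(A,k\theta)$. This set is crowded, so $U$ lies in one cell, a contradiction. □

**Lemma 3.6** (accuracy). If a bijection between the cells of $X$ and the cells of $Y$, for the same $\tau$, preserves $\chi$, then $\delta(X,Y)\le3n$. ■

*Proof.* Let every point of a cell correspond to every point of its image. Distances within a cell lie in $[0,2n]$. For points $x\in A$ and $x'\in B$ of distinct cells, Lemma 3.5 gives
$$0\le e(A,B)-d(x,x')\le\operatorname{diam}A+\operatorname{diam}B\le2n.$$
The same holds in $Y$. Corresponding values of $e$ differ by less than $n$, because they have equal colors. □

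**Lemma 3.7** (doubling survives). If $\lambda=\lambda(X)$, then the metric $\rho$ has doubling constant at most $(\lambda^2+64)^2$. ■

*Proof.* First use $e$ as the distance between distinct cells. A family of at least two cells has $e$-diameter $D$ equal to the diameter of its union. By Lemma 3.5, fewer than 64 of these cells have diameter at least $D/8$. Put each of them in a separate part.

Choose one point in every remaining cell. Split these points into $\lambda^2$ sets of diameter at most $D/4$. The cells of one such set have $e\le D/8+D/4+D/8=D/2$. So $e$ has doubling constant at most $\lambda^2+64$.

Distinct cells have $e>1$, so Step 4 gives $e\le\tau_42^i<2e$. The triangle inequality then gives $e\le\tau_4\rho\le2e$. Hence halving the $e$-diameter twice halves the $\rho$-diameter. □

Lemma 3.8 shows that a fixed list of parameters always contains a choice with a large margin. Put
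$$\varepsilon=\frac1{200\,n\log_2n},\qquad \Theta=\Big\{1+\frac{j-1/2}{5n^2}:\ j=1,\dots,5n^2\Big\}.$$

**Lemma 3.8** (large margin). For every $X$, some $\tau\in\Theta^4$ has $m(X,\tau)\ge\varepsilon$. ■

*Proof.* A union of at most $2n^2$ intervals of total length at most $1/2$ contains at most $5n^2/2+2n^2<|\Theta|$ points of $\Theta$. We choose $\tau_1,\dots,\tau_4$ in turn, each time avoiding such a union.

Each of (M1), (M2), (M3) tests at most $n$ values, which depend only on the earlier parameters. Each value excludes at most two intervals, of total length at most $16\varepsilon$. Since $16\varepsilon n<1/2$, we can choose $\tau_1,\tau_2,\tau_3$. The cells are now fixed.

Condition (M5) tests at most $n^2/2$ values. Each excludes at most two intervals of total length $2\varepsilon/n$. The excluded length is at most $\varepsilon n$.

For (M4), take distinct cells and write $e=e(A,B)>1$. If $|e-\tau_42^i|<\varepsilon$ with $\tau_4\in(1,2)$, then $(e-\varepsilon)/2<2^i<e+\varepsilon$. At most two integers $i$ qualify. Each excludes an interval of length $2\varepsilon/2^i\le8\varepsilon/e$.

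Fix $A$ and let $e_1\le e_2\le\cdots$ be the values $e(A,B)$ for the other cells. The union of $A$ and the first $k$ cells has weight at least $k+1$ and diameter at most $2e_k$. Lemma 3.5(b) gives $e_k>(k+1)/16$, so $\sum_k1/e_k\le16\ln n$. Summing over unordered pairs, (M4) excludes a length of at most $128\,\varepsilon n\ln n$.

Together, (M4) and (M5) exclude at most $2n^2$ intervals, of total length at most $\varepsilon n(128\ln n+1)<1/2$. □

## 4 Canonical forms for sketches

This section orders the cells of a sketch independently of the input order.

A *colored space* is a finite metric space $Z$ with an integer color on every ordered pair. Isomorphisms preserve distances and colors. A *labeling* is a bijection $\pi:Z\to\{1,\dots,|Z|\}$, and it turns $Z$ into a matrix of distances and colors. A *labeling coset* is a set $\pi G=\{\pi\circ g:g\in G\}$, where $G$ is a permutation group on $Z$. It is stored as $\pi$ and generators of $G$.

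A *section* of a group is a quotient of a subgroup. Say that a finite group has *width* at most $w$ if all its non-abelian simple sections embed in the symmetric group $S_w$. This property is preserved by subgroups, quotients and extensions.

We use two published results. The first is string canonization applied to pairs, stated in the language of [24].

**Theorem 4.1** (Babai and Luks [6]). Let $\psi$ color $\Omega\times\Omega$ by elements of an ordered set. Let $\Lambda$ be a labeling coset of $\Omega$ whose group $G$ has width at most $w\geq2$. In time $|\Omega|^{w^{O(1)}}$, one can compute a subcoset $\mathrm{CL}(\psi,\Lambda)\subseteq\Lambda$ whose group consists of the elements of $G$ that preserve $\psi$. The result is *equivariant*: renaming the elements of $\Omega$ in the input renames them in the output. ■

**Theorem 4.2** (Gowers [13]; Nikolov and Pyber [20, Corollaries 1 and 5]). Let $T$ be a non-abelian finite simple group, and let $k$ be the least degree of a nontrivial complex representation of $T$. Any $A\subseteq T$ with $|A|>|T|/k^{1/3}$ satisfies $AAA=T$. Also, $T$ has a proper subgroup of index at most $10^{10}k^2$. ■

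**Lemma 4.3.** The isometry group of a finite metric space with doubling constant at most $\lambda$ has width at most $10^{10}\lambda^{18}$. ■

*Proof.* Let $T$ be a non-abelian simple section. Take a minimal group $G$ of isometries with a surjection $G\to T$, and a point $x$ moved by $G$. For $t\in T$, choose a preimage $g_t$ that minimizes $d(x,g_tx)$, and call this minimum $\|t\|$. Then $\|st\|\le\|s\|+\|t\|$. By minimality of $G$, the stabilizer of $x$ does not map onto $T$. Hence $D=\max_t\|t\|$ is positive.

The points $g_tx$ form a set of diameter at most $2D$. Split it into $\lambda^3$ sets of diameter at most $D/4$. One of them contains $g_tx$ for all $t$ in some $A_0\subseteq T$ with $|A_0|\ge|T|/\lambda^3$. Fix $s\in A_0$ and put $A=s^{-1}A_0$. For $t\in A_0$, we have
$$\|s^{-1}t\|\le d(g_sx,g_tx)\le D/4.$$
So $AAA\ne T$, and Theorem 4.2 gives $k\le\lambda^9$. The simple group $T$ acts faithfully on the cosets of a proper subgroup of index at most $10^{10}\lambda^{18}$. □

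**Proposition 4.4** (canonical matrix). For a colored space $Z$ with doubling constant at most $\lambda$, an equivariant labeling coset $\Lambda(Z)$ with group $\operatorname{Aut}(Z)$ can be computed in $|Z|^{\lambda^{O(1)}}$ operations, without knowing $\lambda$. All its labelings give the same *canonical matrix*. Two colored spaces have equal canonical matrices exactly when they are isomorphic. ■

*Proof.* Put $w=10^{10}\lambda^{36}$. By Lemma 4.3, the automorphism group of every subspace of $Z$ has width at most $w$. So does $S_t$ for $t\le\lambda^2$, because it is the isometry group of $t$ equidistant points.

We use induction on $|Z|$, the case of one point being trivial. Let $r$ be least such that the graph $\{d\le r\}$ is connected. The components of $\{d<r\}$ are called *blocks*. There are at least two, and we compute $\Lambda(B)$ for each block $B$ recursively.

A point $x$ *touches* a block $B$ if $d(x,B)=r$. The ball $\bar B(x,r)$ splits into $\lambda^2$ sets of diameter at most $r/2$, each inside one block. So $x$ touches at most $\lambda^2$ blocks.

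Fix a root block $Z_0$. Obtain $Z_{i+1}$ from $Z_i$ by adding the *new* blocks touched by points of $Z_i$. Eventually $Z_i=Z$. Let $G_i$ be the group of automorphisms of $Z_i$ that preserve $Z_0$. Every element of $G_{i+1}$ permutes the blocks and preserves $Z_i$. Starting from $\Lambda_0=\Lambda(Z_0)$, we build cosets $\Lambda_i$ with groups $G_i$.

*Step 1: order the new blocks.* Let $t\le\lambda^2$ be the largest number of new blocks touched by a point of $Z_i$. Give each $x\in Z_i$ a *slot* $(x,B)$ for every new block $B$ that it touches. Add dummy slots $(x,1),(x,2),\dots$ until it has $t$ slots.

Consider all labelings of the slots that, for some $\pi\in\Lambda_i$, give the slots of each $x$ the labels $t(\pi(x)-1)+1,\dots,t\pi(x)$. They form a coset of the wreath product $S_t\wr G_i$, which has width at most $w$. Color a pair of slots by the canonical matrix of $B$ if both belong to the same new block $B$, and by a blank otherwise. Theorem 4.1 returns a subcoset $\Lambda'$ with some group $H$.

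Each labeling in $\Lambda'$ determines a labeling $\pi\in\Lambda_i$. It also orders the new blocks by the least labels of their slots.

*Step 2: label the new points.* For each labeling in $\Lambda'$, list $Z_i$ according to $\pi$. Then list the new blocks in their order, each by any labeling from its coset $\Lambda(B)$. Let $\Lambda''$ be the set of all resulting labelings of $Z_{i+1}$.

Let $P$ be the group of permutations of $Z_{i+1}$ that

- act on $Z_i$ by an element of $G_i$,
- map each new block isomorphically onto a new block, and
- preserve touching between points of $Z_i$ and new blocks.

An element of $H$ induces an element of $G_i$ and a permutation of the new blocks that preserves touching and canonical matrices. Hence any two elements of $\Lambda''$ differ by an element of $P$. Conversely, each $p\in P$ permutes the slots as an element of $H$, and $\Lambda(pB)\circ p=\Lambda(B)$ by equivariance. So $\Lambda''$ is a coset of $P$.

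The group $P$ has the normal subgroup $\prod_B\operatorname{Aut}(B)$, taken over the new blocks, and the quotient is a quotient of $H$. Thus $P$ has width at most $w$. It is generated by this normal subgroup and lifts of the generators of $H$, which we compute from the cosets $\Lambda(B)$.

*Step 3: use all distances.* Apply Theorem 4.1 to $\Lambda''$, coloring each pair by its distance and its color. The subgroup of $P$ that preserves these data is $G_{i+1}$. Call the result $\Lambda_{i+1}$.

At the end, each root block gives a coset of labelings of $Z$ and one matrix. Let $\Lambda(Z)$ be the union of the cosets with the lexicographically least matrix. Any two of its labelings differ by an automorphism. Every step is equivariant, so $\Lambda(Z)$ is closed under composition with $\operatorname{Aut}(Z)$. It is therefore a coset of this group. Generators come from the selected cosets and the quotients of their representatives.

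There are fewer than $2|Z|$ recursive calls. Each has at most $|Z|$ roots and $|Z|$ layers. Each layer uses Theorem 4.1 twice, on at most $|Z|^2$ elements. □

## 5 The invariant and nearest neighbor search

Algorithm 5.1 combines sketches at polynomially many scales into one vector. Write $X/s$ for the space $X$ with all distances divided by $s$.

**Algorithm 5.1** (the invariant $I(X)$). The first coordinates are $g_1(X)/2,\dots,g_K(X)/2$. They are followed by one *segment* for each tuple $(i,j,\tau_0,k,\tau)$, where
$$1\le i<j\le K+1,\quad \tau_0\in\{1,\tfrac32\},\quad k\in\mathbb Z,\ |k|\le\log_2(60n),\quad \tau\in\Theta^4.$$

1. Put $\gamma=g_i(X)-g_j(X)$. If $\gamma=0$, set $m=0$ and output a zero segment.
2. Let $\sigma$ be the largest integer power of 2 with $\tau_0\sigma\le\gamma$, and put $s=2^k\sigma$.
3. Compute the sketch of $X/s$ with parameters $\tau$, and order its cells by Proposition 4.4.
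4. Record the matrix $\chi$ in this order, replacing each entry by its rank in $W$. For each difference $u$ between consecutive elements of $W$, from left to right, record $(\min\{u,7\},\ u\bmod7)$.
5. Encode the record injectively by a binary string of a fixed length $O(n^2\log n)$. Append the complementary string, and call the result the *word*.
6. Output the word multiplied by
$$m=\min\Big\{\tfrac14\operatorname{dist}(\gamma,\tau_02^{\mathbb Z}),\ \ s\cdot m(X/s,\tau)\Big\}.\qquad■$$

*Proof of Theorem 1.4.* There are $O(n^{12}\log n)$ segments, so $N=O(n^{14}\log^2n)$. Part (b) follows from Lemma 3.7 and Proposition 4.4, since all other steps take polynomial time. For part (a), put $\delta=\delta(X,Y)$ and use primes for the quantities of $Y$.

*Upper bound.* Lemma 2.5(a) handles the first $K$ coordinates. It also gives $|\gamma-\gamma'|\le4\delta$ in every segment. If $m,m'\le\delta$, then all entries of both segments lie in $[0,\delta]$.

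Otherwise assume that $\delta<m$. Then $\gamma,\gamma'$ lie between the same consecutive elements of $\tau_02^{\mathbb Z}$, so $s=s'$. Lemma 3.4 applies to $X/s$ and $Y/s$. It shows that the words are equal and that $|m-m'|\le\delta$.

*Lower bound.* Let $\delta>0$ and $h=\delta/n^2$. If $|g_i(X)-g_i(Y)|\ge h/16$ for some $i$, then the $i$-th coordinate suffices. Otherwise Lemma 2.5(b) gives $i<j$ with $h<\gamma\le10\delta$, and we have $|\gamma-\gamma'|<h/8$.

Every number in $[1,2]$ is at distance at least $1/4$ from one of the sets $2^{\mathbb Z}$ and $\frac32\,2^{\mathbb Z}$. By scaling, some $\tau_0$ satisfies $\operatorname{dist}(\gamma,\tau_02^{\mathbb Z})\ge\gamma/8$. For this choice, $\sigma=\sigma'$.

Let $s$ be the power of 2 with $3ns<\delta\le6ns$. Since $\gamma/3<\sigma\le\gamma$, we have $1/(60n)\le s/\sigma\le n$. So $s=2^k\sigma$ for an allowed $k$. Choose $\tau$ for $X/s$ by Lemma 3.8. The resulting segment has
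$$m\ge\min\{\gamma/32,\ \varepsilon s\}\ge\frac{\delta}{1200\,n^2\log_2n}.$$

It remains to show that the two words differ. Because of the appended complement, some coordinate then equals $m$ for $X$ and $0$ for $Y$.

Suppose that the words are equal. Then $W,W'$ have equal sizes, and both start at $\lfloor\tau_4\rfloor=1$. Since $\delta\le6ns$, every element of either set is within 6 of the other set.

If $W\ne W'$, take the first position where the sorted sets differ, say $w_l<w'_l$. The differences $w_l-w_{l-1}$ and $w'_l-w_{l-1}$ are unequal but have the same record. So both are at least 7, and they differ by at least 7. Then $w_l$ is at distance at least 7 from $W'$, which is impossible.

Hence $W=W'$, and equal ranks mean equal colors $\chi$. Lemma 3.6 gives $\delta\le3ns$, contrary to the choice of $s$. □

The inequalities $\|v\|_\infty\le\|v\|_2\le\sqrt N\|v\|_\infty$ now give a Euclidean version, which needs no assumption on $c$ or $\lambda$.

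**Corollary 5.2** (Euclidean embedding). The isometry classes of metric spaces of at most $n$ points, with the Gromov–Hausdorff distance, embed into a Euclidean space of dimension $O(n^{14}\log^2n)$ with distortion $O(n^9\log^2n)$. ■

Corollary 5.3 returns to the neighbor problem of [10], with whole metric spaces in place of points.

**Corollary 5.3** (all approximate nearest neighbors). Let $Q,R$ be nonempty finite collections of spaces with at most $n$ points, doubling constants at most $\lambda$, and integer distances at most $\Delta\ge2$. In total time
$$n^{\lambda^{O(1)}}(\log\Delta)^{O(1)}\,(|Q|+|R|)\log(2|R|),$$
one can find for every $X\in Q$ a space $Y\in R$ with $\delta(X,Y)\le1200\,n^2\log_2n\cdot\min_{Y'\in R}\delta(X,Y')$. ■

*Proof.* List the powers of two $s$, from the largest one with $3ns<1$ to the smallest one with $\varepsilon s>\Delta$. For every $s$ and $\tau\in\Theta^4$, sort the canonical matrices of the sketches of $Y/s$ for $Y\in R$. For a query $X$, search these tables in order of increasing $s$ and return the first match.

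Let $\delta_0\le\Delta$ be the minimum in the statement, and let $s$ be the first scale with $\varepsilon s>\delta_0$. Lemmas 3.8 and 3.4 guarantee a match at this scale. So the returned $Y$ has $\delta(X,Y)\le3ns$ by Lemma 3.6. If $s$ is first in the list, the integer $\delta(X,Y)$ is zero. Otherwise $s\le2\delta_0/\varepsilon$, which gives the bound. □

## 6 Challenging datasets for all fast invariants

This section explains the factor $n^2$ in Theorem 1.4. An instance of the *closest vector problem* consists of an integer matrix $B$, an integer vector $y$ and an integer $r\ge1$. It is *close* if $\|Bz-y\|_\infty\le r$ for some integer vector $z$. It is *$F$-far* if $\|Bz-y\|_\infty>Fr$ for all integer vectors $z$.

The construction below encodes linear equations by translations, in the manner of Cai, Fürer and Immerman [9].

**Proposition 6.1.** From an instance of bit length $L$ and an integer $F\ge2$, one can build in time polynomial in $L,F$ two spaces $X,Y$ of $n\le(L\log_2F)^{O(1)}\sqrt F$ points with expansion constants at most $3^9$. If the instance is close, then $\delta(X,Y)\le1$. If it is $F$-far, then $\delta(X,Y)>F/2$. ■

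*Proof.* *Equations.* A close instance has a witness $z$ of polynomial bit length [23, Chapter 17]. Write each coordinate of $z$ as $\sum_h2^hz_h$ with polynomially many integer *digits*. Write each coordinate of $Bz-y$ as $\sum_{1\le 2^h\le r}2^hu_h$. The resulting linear system has a solution with digits in $\{-1,0,1\}$ if the instance is close. It has no solution with digits in $[-F/2,F/2]$ if the instance is $F$-far.

For each equation $\sum_ia_ix_i=b$, expand $a_i,b$ in binary, with signed digits $a_{ih},b_h$. The equation is equivalent to
$$c_h+\sum_ia_{ih}x_i-b_hx_0=c_{h+1}+c_{h+1}\quad\text{for all }h,$$
where $x_0=1$ and the integer carries $c_h$ start and end at zero. By adding variables for partial sums, we bring all equations to the form $x_a+x_b=x_c$, with repeated variables allowed. A zero variable is defined by $x+x=x$. The equations $x_a+0=x_a$ ensure that every variable occurs. In the close case, all carries and partial sums are bounded in absolute value by an integer $H=L^{O(1)}$.

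Give each variable a target $t_a$ and a weight $\omega_a$. The pair $(t_a,\omega_a)$ is $(1,F)$ for $x_0$, $(0,1)$ for the digits, and $(0,1/H)$ for the rest. The *cost* of a solution of the equations $x_a+x_b=x_c$ is $\max_a\omega_a|x_a-t_a|$. A close instance has an integer solution of cost at most 1. An $F$-far instance has none of cost at most $F/2$.

Multiply the first primes until their product $q$ exceeds $2FH$. Let $|z|_q$ be the distance from $z$ to $q\mathbb Z$. A solution modulo $q$ with all $\omega_a|x_a-t_a|_q\le F/2$ has representatives with $|x_a|\le FH/2$. They form an integer solution of cost at most $F/2$.

The largest prime used is $p_*=O(\log(FH))$ by Chebyshev's bound. Distributing the primes alternately gives $q=q_1q_2$ with $q_1,q_2\le\sqrt{p_*q}\le p_*\sqrt{2FH}$.

*Points.* For each variable $x_a$, take the groups $U_{a,1}=\mathbb Z_{q_1}$ and $U_{a,2}=\mathbb Z_{q_2}$. For each equation $E$ and prime $p\mid q$, take
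$$T_{E,p}=\{(v_1,v_2,v_3)\in\mathbb Z_p^3:v_1+v_2=v_3\}\cong\mathbb Z_p^2.$$
Let $M$ be the largest order of these groups. Pad each group by a cyclic factor so that its size lies in $[M,2M)$. We omit the padding coordinate from the notation. Number the resulting *gadgets* consecutively. Their disjoint union is the point set of both $X$ and $Y$, and it has the stated size $n$.

*Distances.* Within a gadget, let $d_0$ be the maximum of the cyclic distances in its at most three cyclic factors. Between gadgets number $g$ and $g'$, put $d_0=M|g-g'|$.

The *type* of an unordered pair of distinct points records their gadgets. For $u\in U_{a,i}$ and $v\in T_{E,p}$ with $p\mid q_i$, it also records $u-v_k\bmod p$ for every position $k$ of $x_a$ in $E$. Number the types by distinct integers $\ell\in[1,n^2]$.

A pair in $U_{a,1}\times U_{a,2}$ determines a residue $z\in\mathbb Z_q$ by the Chinese remainder theorem. For this pair, put
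$$f_X=\min\{F,\omega_a|z|_q\},\qquad f_Y=\min\{F,\omega_a|z-t_a|_q\}.$$
For other pairs, put $f_X=f_Y=0$. With $D=2F(n^2+1)$, define the distances between distinct points as
$$d_X=D(d_0+1)+2F\ell+f_X,\qquad d_Y=D(d_0+1)+2F\ell+f_Y.$$
Both lie between $D(d_0+1)$ and $D(d_0+2)$, so both are metrics.

*Expansion.* For $t<M/2$, a $d_0$-ball of radius $2t$ stays in one gadget. Doubling the radius $t$ multiplies its size by at most 3 per cyclic factor. For $t\ge M/2$, a ball is a union of consecutive gadgets, and the ratio is at most 6. So $d_0$ has expansion constant at most 27. Since $Dd_0\le d_X,d_Y\le3Dd_0$, three doublings give $c(X),c(Y)\le27^3$.

*Close instances.* Take a solution of cost at most 1. Translate each $U_{a,i}$ by $x_a$, and each $T_{E,p}$ by the three variables of $E$. This bijection preserves $d_0$ and types. It changes the last summand by at most $\omega_a|x_a-t_a|\le1$.

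*Far instances.* Suppose that a correspondence has distortion at most $F/2$. It is a bijection $\varphi$, because nonzero distances exceed $F$. Distances with different $(d_0,\ell)$ differ by at least $F$, so $\varphi$ preserves $d_0$ and types. In particular, it preserves every gadget.

For $u,v,k$ as in the definition of types, we get
$$\varphi(u)-u\equiv\varphi(v)_k-v_k\pmod p.$$
So both sides are independent of $u,v$. Hence $\varphi$ translates $U_{a,1}$ and $U_{a,2}$ by some $x_a\in\mathbb Z_q$. These residues satisfy all equations, because $\varphi(v)-v\in T_{E,p}$. A pair with $z=0$ shows that $\omega_a|x_a-t_a|_q\le F/2$. Thus there is an integer solution of cost at most $F/2$, and the instance is not $F$-far. □

Lattice problems are conjectured to have no polynomial-time approximation within any polynomial factor [19]. We use the form of this conjecture in which the factor is polynomial in the input length.

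**Corollary 6.2** (conditional optimality). Assume that for no constant $a$ can close and $L^a$-far instances of length $L$ be distinguished in polynomial time. Then for no $\beta>0$ can the Gromov–Hausdorff distance between $n$-point spaces with $c\le3^9$ be approximated within $O(n^{2-\beta})$ in polynomial time. In particular, no polynomial-time invariant with the $L_\infty$ metric has this distortion. ■

*Proof.* We may assume that $\beta<2$. Proposition 6.1 gives $n^{2-\beta}\le(L\log_2F)^bF^{1-\beta/2}$ for an absolute constant $b$. Take $F=L^a$ for an integer $a>2b/\beta$. Then $n^{2-\beta}=o(F)$, so such an approximation separates $\delta\le1$ from $\delta>F/2$ for all large $L$. □

## 7 Conclusions and further work

The expansion constant was introduced to make neighbor search fast. Theorem 1.4 shows that bounding it also gives a polynomial-time, complete and stable classification of finite metric spaces. Lemma 3.5 is the central estimate, because it controls the accuracy, the doubling constant and the margin of a sketch. Under the assumption of Corollary 6.2, the distortion $O(n^2\log n)$ has the best possible exponent.

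The vector length and the running time are far too large for direct use. Three questions remain.

- Can the logarithm in the distortion be removed? It comes only from the harmonic sum in Lemma 3.8.
- Can the time be reduced to $f(\lambda)\,n^{O(1)}$? Only Proposition 4.4 has an exponent that depends on $\lambda$.
- Is there a similar invariant for the periodic point sets that motivated [10]?
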